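# A short proof of the Carleman estimates for forward and backward stochastic fourth order Schrödinger equations on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of P. Gao's Carleman estimate with interior observation for the stochastic fourth order Schrödinger equation on an interval with clamped ends. The constant is independent of both large parameters. We differentiate with respect to the exponent of the weight. A telescoping sum of four terms then replaces the usual weighted identity and gives the signs of the interior and boundary terms at once. The same argument proves the estimates with boundary observation for the forward and backward equations, with explicit dependence on the second large parameter.

## 1. Introduction

The equation
$$iy_t+y_{xxxx}=0$$
is the basic linear model of fourth order dispersion. Its nonlinear versions occur in optics and in the theory of solitons [7]. This paper concerns Carleman estimates for its stochastic version. These are weighted $L^2$ inequalities with large parameters, from which one derives observability, unique continuation and controllability.

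Zheng [12] proved a global Carleman estimate for the deterministic equation on an interval. Lü [9] treated the stochastic second order Schrödinger equation; see also [3]. The stochastic fourth order estimates are due to Gao [5]. The proofs in [5, 12] expand the conjugated operator, rewrite each product of two terms as a divergence plus a remainder, and collect the coefficients to find their signs. Pointwise identities of this kind are also used for other fourth order operators in [1, 10].

Two ways of organizing such computations in arbitrary order are known in the deterministic, compactly supported case, with exponents quadratic in $x$. Huang, Huang and Zheng [6] use an identity of Trèves. Fu and Y. Gao [2] record the integrations by parts on a graph and sum them by binomial identities.

Our purpose is to prove the estimates of [5] without this expansion. We use the following assumptions and notation.

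**(H1)** $T>0$, $I=(0,1)$, $Q=I\times(0,T)$, and $I_0\subset I$ is open and nonempty. For $J\subset I$ we write $Q^J=J\times(0,T)$.

**(H2)** $w$ is a standard real Brownian motion on a complete probability space $(\Omega,\mathcal F,P)$, and $\{\mathcal F_t\}$ is its augmented natural filtration. $L^2_{\mathcal F}(0,T;H)$ is the space of adapted square integrable processes with values in a Hilbert space $H$.

**(H3)** Functions are complex-valued, except for weights and cutoffs. We call $v$ *clamped* if $v=v_x=0$ at $x=0,1$. For $k=2,3,4$, $X_k$ is the space of clamped functions in $H^k(I)$.

**(H4)** Given $\psi\in C^\infty(\overline I)$ and a constant $m$ with $\psi<m\le2\psi$ on $\overline I$, and given $\lambda,\mu\ge1$, put
$$\gamma=\frac1{t(T-t)},\qquad \varphi=\gamma e^{\mu\psi},\qquad l=\lambda\gamma\,(e^{\mu\psi}-e^{\mu m}),\qquad\theta=e^l .$$
These are weights of Fursikov–Imanuvilov type [4]. The two choices made in [5] are the following.

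* $\widehat\varphi,\widehat\theta$ correspond to $\psi=\widehat\psi+3$ and $m=5$. Here $\widehat\psi\in C^\infty(\overline I)$ is positive in $I$, vanishes at $0$ and $1$, and has maximum $1$. Moreover $\widehat\psi'\ne0$ on $\overline I\setminus I_0$ and $\widehat\psi'(0)>0>\widehat\psi'(1)$.
* $\widetilde\varphi,\widetilde\theta$ correspond to $\psi=\widetilde\psi=(x-x_0)^2+\delta_0$ and $m=\frac32\max\widetilde\psi$. Here $x_0>1$, and $\delta_0>0$ is such that $\widetilde\psi\ge\frac34\max\widetilde\psi$ on $\overline I$.

**(H5)** The positive constants $c,C$ never depend on $\lambda$, $\mu$, the data or the solution. We write $a\asymp b$ for $cb\le a\le Cb$.

### 1.1. Carleman estimates for the forward equation

Consider the system
$$\begin{cases}i\,dy+y_{xxxx}\,dt=f\,dt+g\,dw&\text{in }Q,\\ y=y_x=0&\text{on }\{0,1\}\times(0,T),\\ y(\cdot,0)=y_0&\text{in }I.\end{cases}\tag{1.1}$$
The main result is [5, Theorem 1.1].

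**Theorem 1.1.** *There are $\lambda_0,\mu_0,C$, depending only on $T,I_0,\widehat\psi$, with the following property. If $\lambda\ge\lambda_0$, $\mu\ge\mu_0$, $y_0\in X_3$ and $f,g\in L^2_{\mathcal F}(0,T;X_3)$, then the solution of (1.1) satisfies*
$$\begin{aligned}E\int_Q\widehat\theta^2\sum_{k=0}^3(\lambda\widehat\varphi)^{7-2k}|\partial_x^ky|^2\,dxdt\le{}&CE\int_{Q^{I_0}}\widehat\theta^2\big(\lambda\widehat\varphi|y_{xxx}|^2+\lambda^7\widehat\varphi^7|y|^2\big)\,dxdt\\&+CE\int_Q\widehat\theta^2\big(|f|^2+\lambda^4\widehat\varphi^4|g|^2+\lambda^2\widehat\varphi^2|g_x|^2+|g_{xx}|^2\big)\,dxdt.\end{aligned}\tag{1.2}$$

For boundary observation we keep the powers of $\mu$, as in [12]. The trace $y_{xxx}(0,\cdot)$ is constructed in Section 5.

**Theorem 1.2.** *There are $\lambda_0,\mu_0,C$, depending only on $T,\widetilde\psi$, with the following property. If $\lambda\ge\lambda_0$, $\mu\ge\mu_0$, $y_0\in X_3$ and $f,g\in L^2_{\mathcal F}(0,T;X_3)$, then the solution of (1.1) satisfies*
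$$\begin{aligned}\mu E\int_Q\widetilde\theta^2\sum_{k=0}^3(\lambda\mu\widetilde\varphi)^{7-2k}|\partial_x^ky|^2\,dxdt\le{}&CE\int_0^T\widetilde\theta^2\big(\lambda\mu\widetilde\varphi|y_{xxx}|^2+(\lambda\mu\widetilde\varphi)^3|y_{xx}|^2\big)\Big|_{x=0}dt\\&+CE\int_Q\widetilde\theta^2\big(|f|^2+\mu^4|g|^2+\mu^2|g_x|^2+|g_{xx}|^2\big)\,dxdt.\end{aligned}\tag{1.3}$$

### 1.2. Carleman estimate for the backward equation

The backward system is
$$\begin{cases}i\,dz+z_{xxxx}\,dt=h\,dt+Z\,dw&\text{in }Q,\\ z=z_x=0&\text{on }\{0,1\}\times(0,T),\\ z(\cdot,T)=z_T&\text{in }I.\end{cases}\tag{1.4}$$

**Theorem 1.3.** *Let $z_T\in L^2(\Omega,\mathcal F_T,P;X_3)$ and $h\in L^2_{\mathcal F}(0,T;X_3)$, and let $(z,Z)$ solve (1.4). For $\lambda,\mu,C$ as in Theorem 1.2, inequality (1.3) holds with $(z,h,Z)$ in place of $(y,f,g)$.*

**Remark 1.1.** The statements in [5] display no dependence of $C$ on $\mu$, although the proofs there give a constant $C(\mu)$. We prove Theorem 1.1 with $C$ independent of $\mu$. Dividing (1.3) by $\mu^2$ and using $\mu\le\lambda\widetilde\varphi$ (see (4.1)) gives the inequalities of [5, Theorems 1.2 and 1.3] with the constant $C\mu$. We do not claim that this factor $\mu$ can be removed. The applications in [5] need only one fixed $\mu$, and we do not repeat them.

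The idea of the proof is as follows. Where $l_x\ne0$, let $D=l_x^{-1}\partial_x$ be the derivative with respect to $l$. Up to terms that can be moved into the source, $\theta\partial_x^4\theta^{-1}$ equals $l_x^4(D-1)^4$. Unlike $\partial_x\pm l_x$, the operators $D\pm1$ commute. Hence $|(D+1)^4u|^2-|(D-1)^4u|^2$ telescopes to the derivative of a sum of squares. One integration by parts puts this derivative on the coefficient, and the convexity of $l$ gives the sign.

Several ingredients are borrowed. Using a part of the conjugated operator as a multiplier in Itô's formula follows [9, 5]. Taking the weight as a coordinate is a familiar device in unique continuation. The sum of squares is an instance of the Hermite–Bézout form of a stable polynomial; see [11] for such forms. The cutoff argument is standard, and [5] also ends with an interpolation step. The contribution here is to combine these so that no coefficient of the expanded operator has to be computed.

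Section 2 recalls the solution class and its finite-dimensional approximation. Section 3 contains the identity. Theorem 1.1 is proved in Section 4, and Theorems 1.2 and 1.3 in Section 5.

## 2. Well-posedness

This section collects standard facts. The operator $\Lambda=\partial_x^4$ with domain $X_4$ is positive and self-adjoint in $L^2(I)$. It has compact resolvent, smooth eigenfunctions and form domain $X_2$. Moreover,
$$\mathcal D(\Lambda^{3/4})=[X_2,X_4]_{1/2}=X_3 .$$
Indeed, $[H^2,H^4]_{1/2}=H^3$ [8, Chapter 1], and subtracting the cubic Hermite interpolant at $0,1$ is a bounded projection of $H^k$ onto $X_k$ for $k=2,3,4$. Thus $e^{it\Lambda}$ is a unitary group on $X_3$ for an equivalent norm.

A solution of (1.1) is an adapted process $y\in L^2(\Omega;C([0,T];X_3))$ that satisfies the integrated equation in $H^{-2}(I)$. For (1.4) we also require $Z\in L^2_{\mathcal F}(0,T;X_3)$. These are the solutions considered in [5]. Equation (1.1) is equivalent to
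$$i\,d(e^{-it\Lambda}y)=e^{-it\Lambda}(f\,dt+g\,dw).$$
So, for the data in our theorems, (1.1) is uniquely solved by integration, and (1.4) by martingale representation in $X_3$.

Let $\Pi_n$ be the projection onto the first $n$ eigenfunctions of $\Lambda$. Then $\Pi_ny$ solves (1.1) with data $\Pi_ny_0,\Pi_nf,\Pi_ng$. By dominated convergence,
$$\begin{gathered}(\Pi_ny,\Pi_nf,\Pi_ng)\to(y,f,g)\quad\text{in }L^2_{\mathcal F}(0,T;X_3)^3,\\ \Pi_ny(t)\to y(t)\quad\text{in }L^2(\Omega;X_3)\text{ for each }t.\end{gathered}\tag{2.1}$$

**Definition 2.1.** A *smooth process* is a finite sum $\sum_jc_j(t)b_j(x,t)$ of the following kind. The $b_j\in C^\infty(\overline Q)$ are deterministic and clamped for each $t$. The $c_j$ are complex Itô processes with deterministic initial values, and with drift and diffusion in $L^2_{\mathcal F}(0,T;\mathbb C)$. The process is *supported in* a compact set $\Gamma\subset\overline I$ if all $b_j$ vanish for $x\notin\Gamma$.

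Each $\Pi_ny$ is a smooth process, so we shall need only the finite-dimensional Itô formula.

## 3. An identity for a model stochastic fourth order operator

Let $\Gamma\subset\overline I$ be compact. Let $s(x,t)=s_0(x)s_1(t)$, where $s_0\in C^\infty(\overline I)$ is real and has no zero in $\Gamma$, and $s_1\in C^\infty(0,T)$ is positive. In this section the operators act on smooth functions of $x$ supported in $\Gamma$, and all expressions are extended by zero outside $\Gamma$. Put
$$D=s^{-1}\partial_x,\qquad A=D-1,\qquad B=D+1,\qquad K=A^4-B^4=-8(D^3+D),$$
$$\Phi(v)=\sum_{k=0}^3|A^{3-k}B^kv|^2,\qquad (v,\eta)=\int_Iv\overline\eta\,|s|\,dx,\qquad\|v\|^2=(v,v).$$

**Lemma 3.1.**

i) $2\operatorname{Re}\big(A^4v\,\overline{Kv}\big)=|Kv|^2-2D\Phi(v)$.

ii) $\Phi(v)\asymp\sum_{k=0}^3|A^kv|^2\asymp\sum_{k=0}^3|D^kv|^2$ *pointwise, with absolute constants.*

iii) *If $v,\eta$ are clamped, then $(Kv,\eta)=-(v,K\eta)$ and $|(v,Kv)|\le2\|A^2v\|^2$.*

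*Proof.* i) For every $\eta$ we have $|A\eta|^2-|B\eta|^2=-2D|\eta|^2$. Take $\eta=A^{3-k}B^kv$ and sum over $k=0,\dots,3$. Since $AB=BA$, the sum telescopes:
$$|A^4v|^2-|B^4v|^2=-2D\Phi(v).$$
Now use $2\operatorname{Re}\big(a\,\overline{(a-b)}\big)=|a-b|^2+|a|^2-|b|^2$.

ii) The four polynomials $(X-1)^{3-k}(X+1)^k$ vanish to different orders at $X=1$. They therefore form a basis of the polynomials of degree at most three, as do the $(X-1)^k$ and the $X^k$.

iii) Near $\Gamma$ we have $|s|D=\pm\partial_x$, with a locally constant sign. Hence $(Av,\eta)=-(v,B\eta)$ whenever $v\overline\eta$ vanishes at $0$ and $1$. Also $\|A\eta\|=\|B\eta\|$ whenever $\eta$ vanishes there. For clamped $v,\eta$ this gives
$$(A^4v,\eta)=(A^2v,B^2\eta)=(v,B^4\eta),\qquad\|A^2v\|=\|ABv\|=\|B^2v\|,$$
and the same with $A$ and $B$ exchanged. Both assertions follow. ∎

**Theorem 3.1.** *Let $u$ be a smooth process supported in $\Gamma$, and define $F,G$ by*
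$$i\,du+s^4A^4u\,dt=F\,dt+G\,dw.\tag{3.1}$$
*Put $\Phi=\Phi(u)$ and $M=i(u,Ku)$. Then $M$ is real, and on $(0,T)$*
$$\begin{aligned}dM&+\Big\{\int_I\big(|s|^5|Ku|^2+8|s|^3s_x\Phi\big)dx-2\big[|s|^3s\,\Phi\big]_{x=0}^{x=1}\Big\}dt\\&=\Big\{2\operatorname{Re}(F,Ku)+i(G,KG)+16i\frac{s_1'}{s_1}(u,D^3u)\Big\}dt+2\operatorname{Re}(G,Ku)\,dw.\end{aligned}\tag{3.2}$$

*Proof.* The process $u$, its drift and its diffusion are clamped, so $K$ is skew-symmetric on them. In particular $M$ is real. The operator $|s|D$ is independent of $t$, and $|s|D^3$ depends on $t$ only through the factor $s_1^{-2}$. Thus $\partial_t(|s|K)=16(s_1'/s_1)|s|D^3$, and Itô's formula gives
$$dM=2\operatorname{Re}(i\,du,Ku)+i(G,KG)\,dt+16i\frac{s_1'}{s_1}(u,D^3u)\,dt.$$
Substitute $i\,du$ from (3.1). By Lemma 3.1 i),
$$2\operatorname{Re}(s^4A^4u,Ku)=\int_I|s|^5|Ku|^2dx-2\int_I|s|^3s\,\Phi_x\,dx.$$
Integrating the last term by parts, with $(|s|^3s)_x=4|s|^3s_x$, yields (3.2). ∎

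**Corollary 3.1.** *In the setting of Theorem 3.1, for $0<t_1<t_2<T$,*
$$\begin{aligned}&E\int_{t_1}^{t_2}\Big\{8\int_I|s|^3s_x\Phi\,dx-2\big[|s|^3s\,\Phi\big]_{x=0}^{x=1}\Big\}dt\\&\qquad\le E\int_{t_1}^{t_2}\!\!\int_I\big(|s|^{-3}|F|^2+2|s||A^2G|^2+C|s_t|\Phi\big)dxdt+2\sum_{j=1}^2E\|A^2u(t_j)\|^2,\end{aligned}\tag{3.3}$$
*where $C$ is an absolute constant.*

*Proof.* Integrate (3.2) and take expectations. The coefficients of $u$ satisfy $E\sup_t|c_j|^2<\infty$. Hence $E\big(\int_{t_1}^{t_2}|(G,Ku)|^2dt\big)^{1/2}<\infty$, and the stochastic integral has mean zero. Next,
$$2\operatorname{Re}(F,Ku)\le\int_I\big(|s|^5|Ku|^2+|s|^{-3}|F|^2\big)dx.$$
Finally, Lemma 3.1 ii) gives $|u||D^3u|\le C\Phi$, and Lemma 3.1 iii) bounds $(G,KG)$ and $M(t_j)$. ∎

## 4. Proof of Theorem 1.1

For a weight as in (H4), write $r=\lambda\varphi$ and $\tau=\mu r$. We have $\gamma\ge4/T^2$, $|\gamma'|\le T\gamma^2$, $e^{\mu\psi}\ge c\mu^2$ and $e^{\mu m}\le e^{2\mu\psi}$. Therefore, for $\lambda\ge\lambda_0$ and every $\mu\ge1$,
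$$r\ge c\lambda\mu^2\ge\mu^2,\qquad|\gamma'/\gamma|\le Cr,\qquad|l_t|\le Cr^2.\tag{4.1}$$
Also
$$l_x=\tau\psi',\qquad l_{xx}=\tau(\mu\psi'^2+\psi'').\tag{4.2}$$
Since $\psi<m$, the weight $\theta$ vanishes to infinite order at $t=0$ and $t=T$. We set
$$N=\theta^2\sum_{k=0}^3\tau^{6-2k}|\partial_x^ky|^2,\qquad R=\theta^2\big(|f|^2+\mu^4|g|^2+\mu^2|g_x|^2+|g_{xx}|^2\big).$$

### 4.1. The estimate away from the critical points of the weight

**Proposition 4.1.** *Let $\psi,m$ be as in (H4), and let $\Gamma\subset\overline I$ be a compact set on which $\psi'\neq0$. Let $\Sigma\subset\{0,1\}$ be the set of endpoints where the outward derivative of $\psi$ is positive. There are $\lambda_0,\mu_0,C$, depending only on $T,\psi,m,\Gamma$, such that*
$$E\int_Q\mu\tau N\,dxdt\le CE\int_QR\,dxdt+C\sum_{x\in\Sigma}E\int_0^T(\tau N)(x,t)\,dt\tag{4.3}$$
*for $\lambda\ge\lambda_0$, $\mu\ge\mu_0$ and every smooth process $y$ supported in $\Gamma$ with $i\,dy+y_{xxxx}dt=f\,dt+g\,dw$.*

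*Proof.* We apply Corollary 3.1 with
$$s=l_x,\qquad u=|s|^{3/2}\theta y.$$
By (4.2), for $\mu\ge\mu_0$ we have
$$|s|\asymp\tau,\qquad s_x\ge c\mu\tau\qquad\text{on }\Gamma.\tag{4.4}$$

Since $D\theta=\theta$, for every $v$ and $k$,
$$A\big(\theta|s|^{3/2}s^{-k}v\big)=\theta|s|^{3/2}s^{-k-1}\Big(v_x+\big(\tfrac32-k\big)\frac{s_x}{s}v\Big).$$
The function $s_x/s=\mu\psi'+\psi''/\psi'$ and each of its derivatives are $O(\mu)$ on $\Gamma$. By induction,
$$A^ku=\theta|s|^{3/2}s^{-k}\Big(\partial_x^ky+\sum_{j<k}O(\mu^{k-j})\,\partial_x^jy\Big),\qquad0\le k\le4.\tag{4.5}$$

As $\mu\le C|s|$, the vector $(A^ku)_{k\le3}$ is obtained from $(\theta|s|^{3/2}s^{-k}\partial_x^ky)_{k\le3}$ by a bounded triangular matrix with unit diagonal. Such a matrix has a bounded inverse, so Lemma 3.1 ii) gives
$$|s|^3\Phi\asymp N.\tag{4.6}$$

The process $u$ satisfies (3.1) with
$$G=|s|^{3/2}\theta g,\qquad F=|s|^{3/2}\theta f+\big(s^4A^4u-|s|^{3/2}\theta y_{xxxx}\big)+i\Big(l_t+\frac{3\gamma'}{2\gamma}\Big)u.$$
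By (4.1) and by (4.5) with $k=4$,
$$|s|^{-3}|F|^2\le C\theta^2\Big(|f|^2+\sum_{j=0}^3\mu^{8-2j}|\partial_x^jy|^2+r^4|y|^2\Big)\le CR+C\mu^2N.$$
Formula (4.5) with $k=2$, and with $(G,g)$ in place of $(u,y)$, gives $|s||A^2G|^2\le CR$. Lastly, $|s_t|\Phi\le Cr\tau\Phi\le CN$.

Insert these bounds, (4.4) and (4.6) into (3.3), and let $t_1\to0$, $t_2\to T$. The terms at $t_1,t_2$ tend to zero because of the factor $\theta$. An endpoint outside $\Sigma$ contributes a nonnegative term to the left side, which we drop. We obtain
$$cE\int_Q\mu\tau N\,dxdt\le CE\int_Q(R+\mu^2N)\,dxdt+C\sum_{x\in\Sigma}E\int_0^T(\tau N)(x,t)\,dt.$$
Since $\tau\ge c\lambda\mu$, the term $\mu^2N$ is absorbed for $\lambda\ge\lambda_0$, with $\lambda_0$ independent of $\mu$. ∎

### 4.2. Completion of the proof

Take $\psi=\widehat\psi+3$ and $m=5$, so that $\Sigma=\emptyset$. For fixed $\lambda,\mu$ all weights in (1.2) are bounded. By (2.1) we may therefore assume that $y$ is a smooth process. Put
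$$W=\theta^2\sum_{k=0}^3r^{7-2k}|\partial_x^ky|^2,\qquad V=\theta^2\big(r^7|y|^2+r|y_{xxx}|^2\big).$$
Since $\mu\le r$, $R$ is at most the last integrand in (1.2). So it suffices to prove
$$E\int_QW\,dxdt\le CE\int_{Q^{I_0}}V\,dxdt+CE\int_QR\,dxdt.\tag{4.7}$$

**Step 1. Cutting off the critical points.** The zeros of $\psi'$ form a compact subset of $I_0$. Choose $\chi\in C^\infty(\overline I)$ that vanishes near them and equals $1$ outside a compact set $I_1\subset I_0$. The process $\chi y$ satisfies the equation with sources $\chi f+[\partial_x^4,\chi]y$ and $\chi g$. The commutator has order three and is supported in $I_1$, so
$$\theta^2\big|[\partial_x^4,\chi]y\big|^2\le C\,\mathbf 1_{I_1}W.$$
Apply Proposition 4.1 to $\chi y$ with $\Gamma=\operatorname{supp}\chi$. Outside $I_1$ we have $\chi y=y$ and $W\le\mu\tau N$. Adding $E\int_{Q^{I_1}}W$ to both sides, we get
$$E\int_QW\,dxdt\le CE\int_{Q^{I_1}}W\,dxdt+CE\int_QR\,dxdt.\tag{4.8}$$

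**Step 2. Removing $y_x$ and $y_{xx}$ from the observation.** Fix $t$, $\omega$ and $x\in I_1$, and let $\rho=1/r(x)$. By (4.1), $[x-\rho,x+\rho]\subset I_0$ if $\lambda_0$ is large, and $\mu^2\rho\le1$. On this interval we thus have $r\asymp\rho^{-1}$ and $|l_{xx}|\le C\mu^2r\le C\rho^{-2}$.

Let $J=(x,x+\rho)$ if $l_x(x)\ge0$, and $J=(x-\rho,x)$ otherwise. Taylor's formula gives $l(\xi)\ge l(x)-C$, that is, $\theta(x)\le C\theta(\xi)$, for $\xi\in J$. Rescaling the Sobolev inequality $\|v\|^2_{C^2[0,1]}\le C\int_0^1(|v|^2+|v'''|^2)$ gives
$$\sum_{k=0}^2\rho^{2k}|\partial_x^ky(x)|^2\le\frac C\rho\int_J\big(|y|^2+\rho^6|y_{xxx}|^2\big)d\xi.$$
Multiplying by $\rho^{-7}\theta^2(x)$, we find
$$\Big(\theta^2\sum_{k=0}^2r^{7-2k}|\partial_x^ky|^2\Big)(x)\le C\int_{\{\xi\in I_0:\ |\xi-x|\le C/r(\xi)\}}r(\xi)V(\xi)\,d\xi.$$
Integrate over $x\in I_1$ and use Fubini's theorem. The term $k=3$ of $W$ is already part of $V$, so
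$$\int_{I_1}W\,dx\le C\int_{I_0}V\,dx.$$
Together with (4.8), this proves (4.7) and Theorem 1.1. ∎

## 5. Proof of Theorem 1.2 and Theorem 1.3

### 5.1. Proof of Theorem 1.2

Since $\widetilde\psi'<0$ on $\overline I$, Proposition 4.1 applies with $\Gamma=\overline I$ and $\Sigma=\{0\}$. For smooth processes, (4.3) is then exactly (1.3), because $y=y_x=0$ at $x=0$.

To pass to the limit we need convergence of the traces, which also follows from Corollary 3.1. Let $y$ be a smooth process. Take $s\equiv1$ and $u=\chi y$, where now $\chi$ is smooth, equals $1$ near $0$ and vanishes near $1$. The left side of (3.3) is $2E\int_{t_1}^{t_2}\Phi(0,t)\,dt$. On the right, $G=\chi g$, and
$$F=\chi f+(\partial_x-1)^4(\chi y)-\chi y_{xxxx}$$
contains at most three derivatives of $y$. Letting $t_1\to0$, $t_2\to T$ and using Lemma 3.1 ii), we obtain
$$\begin{aligned}&E\int_0^T\big(|y_{xx}(0,t)|^2+|y_{xxx}(0,t)|^2\big)dt\\&\qquad\le CE\Big[\|y(0)\|_{X_2}^2+\|y(T)\|_{X_2}^2+\int_0^T\big(\|y\|_{X_3}^2+\|f\|_{L^2}^2+\|g\|_{X_2}^2\big)dt\Big].\end{aligned}\tag{5.1}$$

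Now let $y$ be any solution with data as in Theorem 1.2, and apply (5.1) to $\Pi_ny-\Pi_{n'}y$. By (2.1), the traces $(\Pi_ny)_{xx}(0,\cdot)$ and $(\Pi_ny)_{xxx}(0,\cdot)$ converge in $L^2(\Omega\times(0,T))$. The first limit is the ordinary trace $y_{xx}(0,\cdot)$. The second is $y_{xxx}(0,\cdot)$ in the usual sense of hidden regularity, namely the continuous extension of the trace from smooth data. Letting $n\to\infty$ in (1.3) for $\Pi_ny$ completes the proof. ∎

### 5.2. Proof of Theorem 1.3

By Section 2, $Z\in L^2_{\mathcal F}(0,T;X_3)$. The value $z(0)\in X_3$ is deterministic because $\mathcal F_0$ is trivial. Hence $z$ solves (1.1) with $y_0=z(0)$, $f=h$ and $g=Z$, and Theorem 1.2 applies. ∎

## References

[1] Y. Cui, X. Fu and J. Tian, *A unified weighted inequality for fourth-order partial differential operators and applications*, arXiv:2204.04498.

[2] X. Fu and Y. Gao, *Carleman estimates for higher order partial differential operators and its applications*, arXiv:2404.14008.

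[3] X. Fu and X. Liu, *A weighted identity for stochastic partial differential operators and its applications*, arXiv:1508.05066.

[4] A. V. Fursikov and O. Yu. Imanuvilov, *Controllability of Evolution Equations*, Lecture Notes Series 34, Seoul National University, 1996.

[5] P. Gao, *Carleman estimates for forward and backward stochastic fourth order Schrödinger equations and their applications*, arXiv:1703.03629.

[6] T. Huang, S. Huang and Q. Zheng, *Unique continuation properties for one dimensional higher order Schrödinger equations*, arXiv:1911.12010.

[7] V. I. Karpman and A. G. Shagalov, *Stability of solitons described by nonlinear Schrödinger-type equations with higher-order dispersion*, Physica D 144 (2000), 194–210.

[8] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I, Springer, 1972.

[9] Q. Lü, *Observability estimate for stochastic Schrödinger equations and its applications*, arXiv:1206.0593.

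[10] Q. Lü and Y. Wang, *Null controllability for fourth order stochastic parabolic equations*, arXiv:2111.04406.

[11] J. C. Willems and H. L. Trentelman, *On quadratic differential forms*, SIAM J. Control Optim. 36 (1998), 1703–1749.

[12] C. Zheng, *Inverse problems for the fourth order Schrödinger equation on a finite domain*, arXiv:1312.4901.
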